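# Function-preserving Fusion of Transformers: Exactness Fails and Depths Add

Claude

*Autonomous unpublished manuscript*

## Abstract

Gesmundo and Maile showed that a transformer can be enlarged along each of its six size parameters without changing its function. The added coordinates of the residual stream then hold zeros. One would like them to hold other trained models, so that the large model starts as an ensemble. Block-diagonal weights fail to do this, because the blocks share one normalization.

We determine what arbitrary weights and larger architectures can achieve, for RMSNorm transformers on real inputs. For almost every choice of $m\ge2$ sources, no transformer of any size computes their ensemble exactly on an open set. Yet one fixed architecture approximates it arbitrarily well. For generic $N$-layer sources with active MLPs, the least number of sublayers in such an architecture is exactly $2mN$, whatever the widths and however large the weights. If attention and MLP sublayers must alternate, $mN$ layers are necessary and $mN+1$ suffice.

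## 1 Introduction

A function preserving transformation lets a large network inherit the training of a small one. Gesmundo & Maile (2023) give six such transformations for transformers: five increase a width and one adds a layer. Their hidden dimension expansion keeps the new coordinates at zero. The normalization then changes by a constant factor, which its gains absorb.

Each of these transformations has a single source. Deep Fusion (Mazzawi et al., 2024) places several trained models side by side in a wider model of the same depth, with the aim of computing their average. Gesmundo and Maile list it among the methods that miss exactness because of normalization. Since their own expansion removes this error for one source, it is natural to look for a seventh transformation that removes it for several.

We prove that there is no such transformation, and we find the depth needed for the nearest substitute. The contributions, collected in Table 1, are: 1) the impossibility of exact fusion at any size, 2) a construction of fixed size with arbitrarily small error, 3) a matching lower bound on its number of sublayers, and 4) a lower bound on the error of shallower models in terms of their width. The lower bounds do not restrict the weights of the fused model. They therefore apply to any sequence of the six expansions followed by any amount of training.

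| Result | Size of the fused model | Error on the ensemble |
|---|---|---|
| Thm. 3.1 | any | never zero |
| Thm. 3.2 | $2mN$ sublayers, or $mN+1$ standard layers, with fixed widths | arbitrarily small |
| Thm. 3.3 | fewer than $2mN$ sublayers, any fixed widths | bounded away from zero |
| Thm. 3.4 | fewer than $2mN$ sublayers, MLP width $\hat p$, causal attention | at least $c\,\hat p^{-C}$ |

*Table 1: Fusing $m$ transformers of $N$ layers each. The lower bounds are for generic sources.*

## 2 Transformer and ensemble formalization

We use the architecture of Gesmundo & Maile (2023) with a linear input embedding. A *transformer* with $L$ sublayers maps $X\in\mathbb R^{s\times d}$ to $Z_LW^{out}\in\mathbb R^{s\times o}$, where

$$Z_0=XU+P\in\mathbb R^{s\times h},\qquad Z_j=Z_{j-1}+B_j(\mathrm{Norm}(Z_{j-1})).$$

The map $\mathrm{Norm}$ sends each row $z$ to $z/|z|$, and sends $0$ to $0$. Each $B_j$ is either an MLP with $p$ neurons,

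$$B(\bar Z)=\mathrm{ReLU}(\bar ZW^{1}+b^{1})W^{2}+b^{2},$$

or attention with $E$ heads of key dimension $k$ and value dimension $v$,

$$B(\bar Z)=HW^O,\qquad H=[H_1\cdots H_E],\qquad H_e=\mathrm{Softmax}\big(\bar ZW^Q_e(\bar ZW^K_e)^\top\big)\bar ZW^V_e.$$

The RMSNorm gains and the factors $\sqrt h$ and $1/\sqrt k$ are absorbed into the matrices, which does not change the class of functions. Attention is either unmasked in all models or causal in all models. The proofs cover both cases.

A transformer is *standard with $N$ layers* if $L=2N$ and its sublayers alternate, starting with attention. An *architecture* specifies $p,E,v,k,h$ and the sequence of sublayer types. Its weights include $U$ and $P$.

The *sources* $f_1,\dots,f_m$, with $m\ge2$, are standard $N$-layer transformers with a common architecture and $h\ge2$. Their *ensemble* is

$$F=\frac1m\sum_{\mu=1}^m f_\mu .$$

The length $s\ge1$ is arbitrary but fixed. Hats mark the parameters of the fused model, and "almost every" refers to Lebesgue measure.

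An input is *regular* if no source normalizes a zero row on it. It is *live* if, in addition, no ReLU pre-activation of a source is zero and every MLP of every source has a positive pre-activation at every token. Liveness excludes MLPs that are switched off and so make no use of their normalization.

## 3 Function preserving fusion

### 3.1 Exact fusion

**Definition 3.1 (Exact fusion).** A transformer *fuses the sources exactly* if it equals $F$ on some nonempty open subset of $\mathbb R^{s\times d}$.

This asks for less than the six expansions provide, since they preserve the function on every input.

**Theorem 3.1 (No exact fusion).** Let $d\ge2$. For almost every choice of the source weights, no transformer of any architecture fuses the sources exactly.

Informally: even when all sizes are allowed, the functions computed by transformers are not closed under addition. Two one-layer sources already give a counterexample.

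The proof is in Appendix A.2. We continue the supposed identity analytically to infinity. There, all sublayers of one model see the same normalized vector up to sign. A single model thus retains one square root, while the ensemble retains $m$.

### 3.2 Interleaved fusion

**Definition 3.2 (Fusion in the limit).** An architecture with functions $g_{\hat\theta}$ *fuses the sources in the limit* on a set $K$ if

$$\inf_{\hat\theta}\ \sup_{X\in K}\|g_{\hat\theta}(X)-F(X)\|=0.$$

The weights may depend on the desired accuracy, but the size may not.

**Theorem 3.2 (Fusion at additive depth).** Let $K$ be a compact set of regular inputs for arbitrary sources, and set

$$\hat h=(m+1)h+3,\quad \hat p=p+h,\quad \hat E=E+\lceil h/v\rceil,\quad \hat v=v,\quad \hat k=\max(k,3).$$

With these widths, each of the following architectures fuses the sources in the limit on $K$:

1. the architecture with $2mN$ sublayers that repeats $N$ times a block of $m$ attention sublayers followed by $m$ MLPs;
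2. the standard architecture with $mN+1$ layers.

As $\varepsilon\to0$, error $\varepsilon$ is attained with weights of size $\varepsilon^{-O(mN)}$.

Informally: the sources can share one normalization by taking turns.

The proof is in Appendix A.3. A sublayer needs only the direction of each row of its input. We store the states of all sources at unit scale and keep one further block at a much larger scale, so that this block determines the norm. While a sublayer advances one source, it also writes the direction of the next source into the large block.

### 3.3 Depth lower bound

**Theorem 3.3 (Depths add).** Fix nonzero source embeddings $U_1,\dots,U_m$, which may be equal. For almost every choice of the remaining source weights, the following holds. If a closed ball $K$ of positive radius contains a live input, then every architecture that fuses the sources in the limit on $K$ has at least $2mN$ sublayers.

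Informally: no fixed amount of width can replace even one normalization of one source.

The proof is in Appendix A.4. Along a suitable line, the ensemble has $2^{2smN}$ branches under analytic continuation. A transformer with $L$ sublayers takes $sL$ square roots and has at most $2^{sL}$ branches. The main step is to show that this bound survives limits in which the weights diverge. Theorems 3.1 and 3.2 show that such limits do produce new functions.

On a ball of regular inputs that contains a live one, Theorems 3.2 and 3.3 show that the generic minimum number of sublayers is exactly $2mN$. If one source is grown by the six expansions until it has room for the whole ensemble, then $(m-1)N$ layer additions are necessary and $(m-1)N+1$ are sufficient.

### 3.4 Width and error

Theorem 3.3 fixes the widths. For causal models we can also bound the benefit of letting them grow.

**Theorem 3.4 (Polynomial error floor).** Assume that attention is causal or that $s=1$, and fix nonzero source embeddings. There is $C=C(m,N)$ with the following property. For almost every choice of the remaining source weights, and every ball $K$ as in Theorem 3.3, there is $c>0$ such that

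$$\sup_{X\in K}\|g(X)-F(X)\|\ge c\,\hat p^{-C}$$

for every transformer $g$ with fewer than $2mN$ sublayers and MLP width $\hat p\ge1$. The other widths of $g$ are unrestricted.

Informally: one sublayer below the threshold, the width must grow as a power of $1/\varepsilon$. At the threshold it need not grow at all.

The proof is in Appendix A.5.

## 4 Related work

Function preserving growth of a single model goes back to Net2Net (Chen et al., 2016). It was developed for transformers by Chen et al. (2022), Shen et al. (2022) and Gesmundo & Maile (2023). LEMON (Wang et al., 2024) later gave exact expansions of pre-LayerNorm models to arbitrary larger widths.

The closest work is Deep Fusion (Mazzawi et al., 2024). Its authors observe that a normalization layer cannot both keep its form and output the concatenation of two normalized vectors. That observation concerns one layer of the block-diagonal construction, and leaves open other weights, extra width and extra depth. They also note that normalizing each block separately restores exactness. Theorem 3.3 shows that this change of architecture is worth a factor of $m$ in depth.

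Parallel composition is a standard tool in transformer constructions (Yang et al., 2025), and some constructions allow a projection before each normalization (Merrill & Sabharwal, 2024). Menary et al. (2024) study the interference that a shared norm causes between subspaces. Ni et al. (2024) show that normalizing in groups increases nonlinearity. Liu et al. (2026) identify LayerNorm as an obstacle to their exact universal simulation, and Konda (2026) studies which weights of an RMSNorm decoder are determined by its function. We know of no earlier lower bound for fusion that allows arbitrary weights.

Several of our tools are borrowed. Counting root extractions is classical (see Pippenger, 1981), and continuation around countable singular sets follows Khovanskii (2014). Describing limits by series-valued parameters is the method of border complexity (Bürgisser et al., 1997); we use transseries because softmax contains exponentials. Controlling a normalization with a large coordinate appears in Akyürek et al. (2023). The quadratic position code is a standard lookup device (Yang et al., 2025).

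## 5 Conclusion

Exact function preservation does not extend from one source to several. It can be recovered in the limit, and the optimal number of sublayers is then the total number in the sources.

Three questions remain. For strictly alternating architectures, we have not decided whether the optimum is $mN$ or $mN+1$ layers. Theorem 3.1 does not cover sources with a shared embedding, although Theorem 3.3 does. Theorem 3.4 does not cover unmasked attention with $s\ge2$.

The lower bounds concern real inputs, as do the six expansion theorems, and make no claim about a finite set of token sequences. The construction uses widely separated scales, so it establishes the optimal depth but is not a low-precision recipe.

## A Proofs

### A.1 Counting branches

A *program* is a finite list of instructions. Each instruction produces the variable $t$, a real constant, the result of an arithmetic operation on earlier values, or the exponential or positive square root of an earlier value. A program is *valid* at a real point if its denominators are nonzero and its radicands are positive there. It is then valid and analytic nearby.

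A *cover* is a connected, unramified covering $\pi:R\to\mathbb C\setminus A$ of finite degree, where $A$ is closed and countable. Let $\Phi\not\equiv0$ be holomorphic on $R$. Since $\pi$ is proper, $A\cup\pi(\Phi^{-1}(0))$ is again closed and countable. Removing a countable set does not disconnect a surface, so restricting to the complement of this larger set gives a cover. We call this *removing the zeros of $\Phi$*.

A function $\varphi$ on a real interval $J$ is *carried by* $(R,\Phi)$ if $J\cap A=\emptyset$ and the holomorphic function $\Phi$ equals $\varphi$ along some lift of $J$ to $R$.

**Lemma A.1.** Suppose that $\varphi$ is carried by $(R,\Phi)$ and, on a subinterval, is the output of a valid program with $n$ square roots. Then $\Phi$ takes at most $2^n$ values on each fibre.

*Proof.* We first construct a cover of degree at most $2^n$ that carries the output of the program. Start from $\mathbb C$ and follow the instructions, shrinking the interval to avoid removed points. Addition, subtraction, multiplication and exponentials preserve holomorphy. For a quotient, remove the zeros of the denominator. For the square root of $\Psi$, remove the zeros of $\Psi$ and take the component of $\{(x,w):w^2=\Psi(x)\}$ containing the positive root along the lifted interval. This at most doubles the degree.

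Call the resulting cover $\pi':R'\to\mathbb C\setminus A'$ and the output $\Phi'$. The monic polynomial

$$Q(t,y)=\prod_{\pi'(x')=t}\big(y-\Phi'(x')\big)$$

has degree at most $2^n$ in $y$, with coefficients holomorphic off $A'$. The function $Q(\pi(x),\Phi(x))$ vanishes on an arc of the connected surface $R\setminus\pi^{-1}(A')$, so it vanishes identically. This proves the bound off $A'$. Distinct values remain distinct on nearby fibres, so the bound holds on every fibre. ∎

**Lemma A.2.** A nonconstant holomorphic function on a cover takes a dense set of real values.

*Proof.* Otherwise it omits a real segment. The complement of that segment in the Riemann sphere is conformally a disc, so the cover has a bounded nonconstant holomorphic function. The elementary symmetric functions of its values on a fibre are bounded and holomorphic on $\mathbb C\setminus A$. By Painlevé's theorem, closed sets of zero length are removable for bounded holomorphic functions. Liouville's theorem then makes the symmetric functions constant. The bounded function thus takes finitely many values on a connected surface, a contradiction. ∎

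### A.2 Exact fusion

*Freezing* a transformer means replacing each ReLU, at each token, by the identity or by zero. Fix $X_0$. For a transformer $f$, let $\Gamma_f$ be the finite set of maps

$$G(u)=\Big(X_0U+P+\sum_j B_j^{\mathrm{fr}}(\sigma_ju)\Big)W^{out},\qquad u\in\mathbb R^{1\times h},$$

obtained from all freezings $B_j^{\mathrm{fr}}$ and all sign columns $\sigma_j\in\{\pm1\}^{s\times1}$. Write $\mathbf 1$ for the column of $s$ ones.

**Lemma A.3.** Let $\xi\in\mathbb R^{1\times d}$ satisfy $\xi U\ne0$. Every interval has a subinterval on which $t\mapsto f(X_0+t\mathbf 1\xi)$ agrees with a function that is analytic on all of $\mathbb R$ and has the form

$$t\,\mathbf 1\xi UW^{out}+G\big(\xi U/|\xi U|\big)+o(1)\qquad(t\to+\infty)$$

for some $G\in\Gamma_f$.

*Proof.* We show by induction over the sublayers that, on a subinterval, each row of the state agrees with an analytic function $z(t)=t\xi U+O(1)$ defined on $\mathbb R$. This holds for $Z_0$.

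Shrink the interval to avoid the zeros of $z$. At any real zero $t_*$ we can write $z=(t-t_*)^a\tilde z$ with $\tilde z(t_*)\neq0$. Hence $z/|z|$ continues from the interval to an analytic unit vector on $\mathbb R$, equal to $\pm z/|z|$ away from the zeros. The sign is constant for large $t$, so this vector tends to $\pm\xi U/|\xi U|$.

Shrink the interval again so that each pre-activation has constant sign, and freeze accordingly. The output of the frozen sublayer is analytic and bounded on $\mathbb R$, and it tends to $B_j^{\mathrm{fr}}(\sigma_j\xi U/|\xi U|)$ for some $\sigma_j$. This completes the induction, and summing the limits gives the formula. ∎

*Proof of Theorem 3.1.* Let $\xi(\tau)=\xi_0+\tau\xi_1$, where $\xi_0,\xi_1$ are the first two coordinate vectors. Put

$$Q_\mu(\tau)=|\xi(\tau)U_\mu|^2,\qquad u_\mu(\tau)=\xi(\tau)U_\mu/\sqrt{Q_\mu(\tau)}.$$

Almost all sources satisfy the following two conditions.

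1. The quadratics $Q_1,\dots,Q_m$ have $2m$ distinct nonreal roots.
2. $G(u_\mu(0))\ne G(-u_\mu(0))$ for every $\mu$ and every $G\in\Gamma_{f_\mu}$.

Condition 1 says that the Gram matrices of the first two rows of the $U_\mu$ are nonsingular and pairwise nonproportional. This is generic because $h\ge2$.

For condition 2, fix $U_\mu$, the freezing and the signs. The difference of the two sides does not depend on $X_0$ and is analytic in the other weights, so it suffices to make it nonzero once. Keep only one head of the first sublayer, whose sign column we call $\sigma$. Choose its weights so that on input $\sigma u_\mu(0)$ the logits are $\kappa\sigma_i\sigma_{i'}$ and the first value coordinates are $\sigma_{i'}$. Its first output coordinate at token $i$ tends to $\sigma_i\neq0$ as $\kappa\to\infty$, and it changes sign with the input. Passing this coordinate to the output gives a nonzero difference.

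Now suppose that $g=F$ near $X_0$. We may assume $\hat U\ne0$: otherwise $g$ is constant, and a constant can also be computed with a nonzero embedding that the output ignores. Perturb $\xi_1$ so that $\xi_1\hat U\ne0$, keeping condition 1. Condition 2 is unaffected.

For all but at most one $\tau$, Lemma A.3 applies to $g,f_1,\dots,f_m$ in the direction $\xi(\tau)$. Apply it on nested intervals near $t=0$. The continuations satisfy $g=F$ on all of $\mathbb R$, so their constant terms at infinity agree:

$$G_0\big(\xi(\tau)\hat U/|\xi(\tau)\hat U|\big)=\frac1m\sum_\mu G_\mu(u_\mu(\tau))\tag{1}$$

for some $G_0\in\Gamma_g$ and $G_\mu\in\Gamma_{f_\mu}$. One of the finitely many choices of these maps serves uncountably many $\tau$. By analyticity, it satisfies (1) on an interval.

Any linear functional of the left side is a program with one square root. For the right side, adjoin $\sqrt{Q_1},\dots,\sqrt{Q_m}$ over the complement of the $2m$ roots. By condition 1, a small loop around a root of $Q_\mu$ changes the sign of $\sqrt{Q_\mu}$ alone, so this covering is connected. Remove the zeros of the softmax denominators, none of which lies over $\mathbb R$.

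The resulting cover carries the right side of (1). Its values over $\tau=0$ are $\frac1m\sum_\mu G_\mu(\pm u_\mu(0))$, with independent signs. By condition 2 and $m\ge2$, at least three of them are distinct, and some linear functional keeps these three distinct. This contradicts Lemma A.1 with $n=1$. ∎

### A.3 Interleaved fusion

*Proof of Theorem 3.2.* Divide the residual stream into $m$ *storage blocks* of width $h$, a *display block* $D$ of width $h$, and three coordinates that hold $(1,i,i^2)$ at token $i$. Let $Z^\mu$ be the true state of source $\mu$ after those of its sublayers that have been executed so far.

Let $\Lambda\to\infty$. All estimates below are uniform on $K$. Before each sublayer we maintain two invariants.

- Storage block $\mu$ holds $Z^\mu+O(1/\Lambda)$.
- $D=\Lambda^\alpha(Y+O(1/\Lambda))$ for an integer $\alpha\ge1$. Here $Y$ is continuous on $K$, does not depend on $\Lambda$, and has no zero row.

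The embedding establishes them with $\alpha=1$ and $Y=Z^1$. By compactness, $|Y_i|$ is bounded above and away from zero. Row $i$ of the residual stream has norm $r_i=\Lambda^\alpha(|Y_i|+O(1/\Lambda))$. After normalization, its display block and its storage block $\nu$ therefore hold, respectively,

$$\frac{Y_i}{|Y_i|}+O(1/\Lambda)\qquad\text{and}\qquad\Lambda^{-\alpha}\Big(\frac{Z^\nu_i}{|Y_i|}+O(1/\Lambda)\Big).\tag{2}$$

**Executing a source.** Suppose that each row of $Y$ is a positive multiple of the corresponding row of $Z^\mu$. A sublayer of the right type can then execute the next sublayer of source $\mu$. It uses that sublayer's weights, reads the display block, and writes to storage block $\mu$. The first invariant is preserved by (2), since each $B_j$ is Lipschitz on bounded sets. This uses $p$ neurons or $E$ heads.

**Updating the display.** The same sublayer may also perform one of the following operations. Otherwise it leaves $D$ unchanged.

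*Load $\nu$.* Here $\nu$ is an unfinished source that this sublayer does not execute. Add $\Lambda^{2\alpha+1}$ times the normalized storage block $\nu$ to $D$. By (2), the second invariant then holds with exponent $\alpha+1$ and rows $Z_i^\nu/|Y_i|$. These rows are nonzero by regularity, and the old display is absorbed in the error term.

An MLP performs a load with $h$ neurons, since $y=\mathrm{ReLU}(y+1)-1$ for $|y|\le1$. An attention sublayer performs it with $\lceil h/v\rceil$ heads whose logits are

$$-\Lambda^{2\alpha+1}\frac{(i-i')^2}{r_ir_{i'}}.$$

This is a bilinear form in the three normalized position coordinates, so key dimension 3 suffices. It is zero for $i'=i$ and at most $-\gamma\Lambda$ otherwise, for a constant $\gamma>0$. Each token thus receives its own value with an exponentially small error.

*Follow.* If $Y=Z^\mu$ and the sublayer executes a nonfinal sublayer of source $\mu$, also add $\Lambda^\alpha$ times its output to $D$. Then $Y=Z^\mu$ remains true.

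*Reset.* An MLP adds $\Lambda^{\alpha+1}e_1$ to every row of $D$ through its bias. The exponent becomes $\alpha+1$, and every row of $Y$ becomes $e_1$.

**Schedule for part 1.** Execute the first sublayer of sources $1,\dots,m$, then their second sublayers, and so on. Consecutive sublayers execute different sources. Each can therefore load the source needed by its successor.

**Schedule for part 2 when $m\ge3$.** Number the sources modulo $m$. In layer $n$, the attention sublayer executes source $n$ if $n\le mN$, and the MLP executes source $n-1$ if $n\ge2$. The sequence of executed sources is

$$1,\ \text{none},\ 2,\ 1,\ 3,\ 2,\ 4,\ 3,\ \dots$$

A source whose attention runs in layer $n$ runs its MLP in layer $n+1$ and its next attention in layer $n+m$. Its sublayers therefore occur in the right order. Adjacent sources in the sequence differ by 1 or 2, so they are distinct modulo $m$. Each sublayer again loads the source needed by its successor, if there is one.

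**Schedule for part 2 when $m=2$.** The first $N$ layers execute source 1 using *follow*, except that the last MLP uses *reset*. In layer $N+1$, attention does nothing and the MLP loads source 2. Since $|Y_i|=1$ before this load, we have $Y=Z^2$ after it. The last $N$ layers execute source 2, using *follow* in all but the final sublayer.

In each case the output matrix applies $W_\mu^{out}/m$ to storage block $\mu$ and sums the results. The error is $O(1/\Lambda)$. The exponent $\alpha$ increases by at most one per sublayer, so the weights have size $\Lambda^{O(mN)}$. ∎

### A.4 Depth lower bound

We use two known results. *Definable* means first-order definable, with parameters, in $(\mathbb R,+,\cdot,<,\exp)$. The output of a fixed architecture is a definable function of its input and weights.

**(O)** This structure is o-minimal (Wilkie, 1996). By cell decomposition (van den Dries, 1998), a definable set with empty interior has measure zero.

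**(T)** The field $\mathbb T$ of logarithmic-exponential series is an elementary extension of this structure and contains positive infinitesimals (van den Dries et al., 1997; 2001). It is a subfield of the field of Hahn series $\sum c_{\mathfrak m}\mathfrak m$, with real coefficients and monomials in a divisible ordered group. Each of its elements has countable support (see also Aschenbrenner & van den Dries, 2023, Section 5). If $y=y_\infty+c+\delta$ is split into its purely infinite, constant and infinitesimal parts, then $\exp(y_\infty)$ is a monomial and

$$\exp y=\exp(y_\infty)\,e^c\sum_{a\ge0}\delta^a/a!\,.\tag{3}$$

A *live segment* is a map $X(t)=X_0+t\Xi$ on an interval $J$ whose values are all live. The activation pattern is constant along it. Hence $\ell F(X(t))$ is analytic for every linear functional $\ell$.

**Lemma A.4 (Limits create no square roots).** Suppose that an architecture with $L$ sublayers fuses the sources in the limit on a live segment. Then, on a subinterval, $\varphi(t)=\ell F(X(t))$ is the output of a valid program with at most $sL$ square roots.

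*Proof.* The sentence

$$\forall\varepsilon>0\ \ \exists\hat\theta\ \ \forall t\in J:\quad|\ell g_{\hat\theta}(X(t))-\varphi(t)|<\varepsilon$$

is first-order and true in $\mathbb R$, so it is true in $\mathbb T$. Take $\varepsilon$ infinitesimal and fix corresponding weights $\hat\theta$ in $\mathbb T$. For every real $t\in J$, the number $\varphi(t)$ is then the constant coefficient of $\ell g_{\hat\theta}(X(t))$.

Let $S\subset\mathbb R$ be the countable set consisting of the rationals, all coefficients of the entries of $\hat\theta$, and the entries of $X_0$, $\Xi$ and $\ell$.

For a subfield $\Bbbk\subset\mathbb R$ closed under $\exp$, let $\mathbb T_\Bbbk$ consist of the elements of $\mathbb T$ whose coefficients all lie in $\Bbbk$. This is a field. It is closed under ReLU and, by (3), under $\exp$. A positive element of it can be written $y=c\,\mathfrak m(1+\delta)$, with $0<c\in\Bbbk$ and $\delta\in\mathbb T_\Bbbk$ infinitesimal. Then

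$$\sqrt y=\sqrt c\ \mathfrak m^{1/2}\sum_{a\ge0}\binom{1/2}{a}\delta^a .$$

So $\sqrt y\in\mathbb T_{\Bbbk'}$, where $\Bbbk'$ is the smallest field closed under $\exp$ that contains $\Bbbk$ and the single real number $\sqrt c$.

Fix a real $t\in J$. Evaluate the network, starting with the smallest field that is closed under $\exp$ and contains $S\cup\{t\}$. Only the normalizations enlarge this field, and there are $sL$ rows to normalize. Thus $\varphi(t)$ lies in a field obtained by at most $sL$ such enlargements. Each of the numbers $c$, and $\varphi(t)$ itself, is a finite expression in $S$, $t$ and the earlier roots, built from arithmetic and $\exp$. It follows that some program with constants in $S$ and at most $sL$ square roots is valid at $t$ and outputs $\varphi(t)$.

There are countably many such programs, so one of them serves an uncountable set of $t$. That set contains one of its own accumulation points. Near this point the program is valid and analytic, and it equals $\varphi$ by the identity theorem. ∎

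For the next lemma, fix the nonzero embeddings and the ball $K$. Let $\theta$ denote all remaining source weights, and let $\mathcal L$ be the set of $\theta$ for which $K$ contains a live input.

**Lemma A.5 (All branches occur).** Every nonempty open subset of $\mathcal L$ contains a point $\theta$ with the following property. For some live segment in $K$ and some $\ell$, the function $\ell F(X(t))$ is carried by a pair $(R,\Phi)$ such that $\Phi$ takes $2^{2smN}$ distinct values on one fibre.

*Proof.* Choose $\xi$ with $\xi U_\mu\ne0$ for all $\mu$. Liveness is an open condition on weights and inputs jointly. We can therefore find an open ball $\Theta$ in the given set and a segment $X(t)=X_0+t\mathbf 1\xi$ in $K$, defined near $t=0$, that is live with one activation pattern for all $\theta\in\Theta$. Freeze this pattern, and use the frozen sources for every $\theta$, including those outside $\Theta$.

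The sources normalize $2smN$ rows in total. For $\sigma\in\{\pm1\}^{2smN}$, let $F^\sigma$ be the frozen ensemble in which each normalized row is multiplied by its sign. Let $\Omega$ be the set of $\theta$ for which no $F^\sigma$ normalizes a zero row at $t=0$.

**Step 1: $\Omega$ is open, dense and connected.** Choose the weights in the order in which they are used. Given the earlier weights, the requirement that the next rows be nonzero excludes finitely many affine subspaces of codimension $h\ge2$ from the choice of $P$, $W^O$ or $b^2$. For $W^O$, the equation $z+H_iW^O=0$, with $H_i$ the relevant row of $H$, has codimension $h$ if $H_i\neq0$. It has no solution if $H_i=0$, because $z\ne0$.

At each stage the admissible set is thus open, and it projects onto the previous one with dense connected fibres. The claim follows by induction. On $\Omega$, all intermediate values and their $t$-derivatives at $0$ are analytic in $\theta$.

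**Step 2: generic conditions.** The following hold at $t=0$ on a dense open subset of $\Omega$.

- (a) The matrices $F^\sigma(X_0)$ are pairwise distinct.
- (b) Take all signs positive, and write the rows of any matrix being normalized as $(y_i,w_i)\in\mathbb R\times\mathbb R^{h-1}$. Then $w_i\neq0$. The ratios $\omega_i=y_i^2/|w_i|^2$ are pairwise distinct and have nonzero $t$-derivatives.
- (c) With all signs positive, no entry in the first column of any attention matrix $H$ is zero.

After clearing denominators, each individual requirement says that an analytic function on the connected set $\Omega$ is nonzero. It suffices to meet each requirement at one point of $\Omega$. Set all $W^O,W^2,b^2$ to zero. The rows of source $\mu$ are then $\zeta_i+t\xi U_\mu$ at every depth, where the nonzero vectors $\zeta_i$ can be chosen freely through $P$.

Generic $\zeta_i$ give (b). Indeed, $\omega=y^2/|w|^2$ is not invariant under translation along any $\eta\neq0$: it is nonconstant, while the limit of $\omega(\zeta+t\eta)$ in $[0,\infty]$ as $t\to\infty$ does not depend on $\zeta$.

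For (c), take $\zeta_i=e_1$, zero queries, and $(W_1^V)_{11}=1$.

For (a), let $\sigma\ne\sigma'$ and pick a sublayer at which they differ. Let $\sigma_i$ be the signs of $\sigma$ there, and take $\zeta_i=\sigma_ie_1$. Under $\sigma$ this sublayer reads $e_1$ at every token. Under $\sigma'$ it reads $-e_1$ on a nonempty set $I$ of tokens and $e_1$ elsewhere.

- If it is an attention sublayer, use the queries and values chosen for (c). The first hidden unit at the last token equals $1$ under $\sigma$ and $1-2|I|/s$ under $\sigma'$.
- If it is an MLP, liveness provides a neuron frozen to the identity at a token of $I$. With input weight $e_1$ and zero bias, this unit equals $1$ under $\sigma$ and $-1$ under $\sigma'$.

Write the chosen unit to the second residual coordinate, and let $W^{out}$ read that coordinate. The outputs then differ. The first coordinate stays $\pm1$, so the weights lie in $\Omega$.

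We now shrink $\Theta$ to an open subset of $\Omega$ on which (a), (b) and (c) hold.

**Step 3: building the cover.** We treat the $2mN$ normalizations in order, source by source, and perturb $\theta$ within $\Theta$ at each one. We maintain a cover $R\to\mathbb C\setminus A$, with $0\notin A$, on which everything computed so far is holomorphic. Its sheets near $0$ correspond bijectively to the choices of the signs used so far, and each sheet gives the corresponding signed computation. Initially $R=\mathbb C$.

Consider the next matrix to be normalized. Add a real number $\lambda$ to the first column of $P$, to the first entry of the preceding $b^2$, or to entry $(1,1)$ of the preceding $W^O$, whichever applies. No earlier value changes. The squared row norms become

$$q_i=(y_i+\lambda a_i)^2+\rho_i .$$

Here $a_i$ is $1$ or the entry $(i,1)$ of $H$, and $\rho_i$ is the sum of the squares of the other coordinates. The functions $y_i,a_i,\rho_i$ are holomorphic on $R$.

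*Claim.* For each $i$, there is a dense open set of real $\lambda$ for which $q_i$ has a simple zero on $R$ at which no other $q_{i'}$ vanishes.

Openness follows from the implicit function theorem. For density, note that $a_i\rho_i\not\equiv0$ by (b) and (c). Pass temporarily to a cover on which $a_i\rho_i$ has no zeros and $\sqrt{-\rho_i}$ is holomorphic. There

$$q_i=a_i^2(\lambda-\psi_+)(\lambda-\psi_-),\qquad\psi_\pm=\frac{-y_i\pm\sqrt{-\rho_i}}{a_i},$$

and $\psi_+-\psi_-$ has no zeros. Above real $t$ near $0$ on the sheet with all signs positive,

$$(\operatorname{Re}\psi_+/\operatorname{Im}\psi_+)^2=\omega_i.$$

So $\psi_+$ is nonconstant by (b). For $i'\ne i$, the function $(y_{i'}+\psi_+a_{i'})^2+\rho_{i'}$ is not identically zero, because otherwise the same ratio would also equal $\omega_{i'}$. Remove the zeros of these functions and of $d\psi_+/dt$. By Lemma A.2, the values $\psi_+(x)$ on the remaining cover include a dense set of reals. For $\lambda=\psi_+(x)$, the image of $x$ in $R$ is a zero of the required kind. This proves the claim.

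Choose $\lambda$ in all $s$ of these dense open sets, small enough that $\theta$ stays in $\Theta$. Remove the zeros of the $q_i$ from $R$ and adjoin $\sqrt{q_1},\dots,\sqrt{q_s}$. A small loop around the zero given by the claim changes the sign of $\sqrt{q_i}$ alone. The new covering is therefore connected, and its degree is $2^s$ times the old one. Also remove the zeros of the softmax denominators of this sublayer, if it has any.

No point over $0$ is removed, because on those sheets all values are real and $\theta\in\Omega$. This completes the induction.

At the end, $F$ is holomorphic on a cover whose fibre over $0$ gives all the values $F^\sigma(X_0)$. By (a), some $\ell$ separates them. Shrink the segment so that its interval avoids $A$. ∎

*Proof of Theorem 3.3.* A ball containing a live input contains a ball with rational centre and radius that also contains one. There are countably many such balls and countably many architectures. It therefore suffices to treat one ball $K$ and one architecture with $L<2mN$ sublayers.

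The set of $\theta\in\mathcal L$ that this architecture fuses in the limit on $K$ is definable. If it is not null, it has nonempty interior by (O). Take a point in that interior, with its segment and functional, from Lemma A.5. Lemmas A.4 and A.1 give $2^{2smN}\le2^{sL}$, a contradiction. ∎

### A.5 Width and error

*Proof of Theorem 3.4.* With causal attention, the first output row is a length-one transformer applied to the first input row. We may therefore assume $s=1$, so that each attention map $B_j$ is linear. We may also fix $K$ as above, and pad $g$ with zero sublayers until $L=2mN-1$.

**The pieces of $g$.** Restrict $g$ to a line, and consider an interval on which the activation pattern of its first $j$ sublayers is constant. There the state satisfies

$$z_j=z_{j-1}+\beta_j\,z_{j-1}M_j+c_j$$

with constant $M_j$ and $c_j$. Here $\beta_j=1/|z_{j-1}|$, or $\beta_j=0$ if $z_{j-1}=0$. By induction, each coordinate of $z_j$ is a linear combination of the $2^{j+1}$ functions

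$$t^a\prod_{i\in I}\beta_i,\qquad a\in\{0,1\},\quad I\subset\{1,\dots,j\},$$

and $|z_j|^2$ is a quadratic form in them. The pre-activations of sublayer $j$ are such combinations as soon as the pattern of the earlier sublayers is constant.

All these functions belong to a single semialgebraic family of functions of $t$. Its parameters are the coefficients of the linear and quadratic forms, and we set $\beta_j=0$ where its radicand is not positive. The family depends on $L$ but not on the widths. By quantifier elimination and uniform finiteness, there are constants $M$ and $\Delta$, depending only on $L$, with two properties.

- Each member and its radicands have constant signs on the intervals between at most $M$ cut points.
- The graph of each member lies in the zero set of a nonzero polynomial of degree at most $\Delta$.

Cut the line for every neuron, one sublayer at a time, and once more for the output $\ell g$. This gives at most $(1+M\hat p)^{L+1}$ pieces. On each piece, $\ell g$ is analytic and is obtained from $\mathbb R(t)$ by at most $L$ square roots, so it has degree at most $2^L$ over $\mathbb R(t)$. Taking an irreducible factor of the polynomial above, we get $Q(t,\ell g)=0$ on that piece for some nonzero $Q$ in

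$$\mathcal P=\{Q\in\mathbb R[t,y]:\ \deg_tQ\le\Delta,\ \deg_yQ\le2^L\}.$$

**The ensemble satisfies no such equation.** Consider the set of $\theta\in\mathcal L$ such that, for every live segment in $K$ and every $\ell$, some nonzero $Q\in\mathcal P$ satisfies $Q(t,\ell F)\equiv0$. This set is definable.

It contains no point of the kind given by Lemma A.5. At such a point the equation would extend to the whole cover. For generic $t$ near the distinguished fibre, the nonzero polynomial $Q(t,\cdot)$ would then have $2^{2mN}>2^L$ roots. The set therefore has empty interior, and it is null by (O).

For $\theta\in\mathcal L$ outside this set, fix a live segment and a function $\varphi=\ell F$ on it that satisfies no such equation.

**The estimate.** Let $n=\dim\mathcal P$. The $n$ analytic functions $t^a\varphi^b$, with $a\le\Delta$ and $b\le2^L$, are linearly independent. Their Wronskian therefore has no zero on some compact subinterval $J$.

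Let $Q\in\mathcal P$ have unit coefficient norm. At every point of $J$, one of the derivatives of $Q(t,\varphi(t))$ of order less than $n$ has absolute value at least $c_1>0$, while the derivative of order $n$ is bounded. Both bounds are uniform in $Q$. Taylor's theorem and the equivalence of norms on polynomials of degree less than $n$ give

$$\sup_{t\in J'}|Q(t,\varphi(t))|\ge c_2|J'|^{\,n-1}$$

for all sufficiently short subintervals $J'\subset J$. After decreasing $c_2>0$, this holds for all subintervals.

Some piece $J'\subset J$ of $g$ has length at least $|J|(1+M\hat p)^{-(L+1)}$. Take its polynomial $Q$, normalized to unit coefficient norm. If $|\ell g-\varphi|\le\varepsilon\le1$ on $J$, then on $J'$

$$|Q(t,\varphi)|=|Q(t,\varphi)-Q(t,\ell g)|\le c_3\varepsilon,$$

with $c_3$ independent of $g$. Combining the last two inequalities, and absorbing $\|\ell\|$ into the constant, gives

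$$\sup_K\|g-F\|\ge c\,\hat p^{-(L+1)(n-1)}.$$

The exponent depends only on $L=2mN-1$. ∎
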